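# Bayesian Equilibria of Adversarial Regression Games by Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression games between a learner and a data generator whose costs the learner knows only through a prior. Großhans, Sawade, Brückner, and Scheffer showed that such a game has exactly one Bayesian equilibrium if the regularizers dominate the interaction between the players. We give a short, self-contained proof. Inserting the data generator's optimal response moves the problem to the learner's finite-dimensional action space, where the equilibrium is the minimizer of a squared hinge loss. The proof needs no fixed-point theorem, no auxiliary game, and no existence theorem for variational inequalities.

## 1. Introduction

A regression model that scores emails or transactions will meet inputs that were designed to mislead it, and the learner rarely knows what their authors stand to gain. A *Bayesian game* (Harsanyi, 1967) describes this situation by a prior over the adversary's costs. Its equilibrium tells the learner which model to deploy, provided that the equilibrium exists and is unique.

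Under complete information, Rosen (1965) derives uniqueness from strict monotonicity of the players' gradients, and Brückner et al. (2012) apply this approach to classification. Großhans et al. (2013, Theorem 2) obtain existence and uniqueness for regression under incomplete information. For existence, they apply a fixed-point theorem to a set of functions. For uniqueness, they pass to a game with $n+1$ players and invoke a theorem of Carlson (2001) on games in Hilbert spaces.

The closest later work is that of Guo et al. (2021). Following Ui (2016), they recognize the hypothesis as strict monotonicity of an operator on a Hilbert space. Uniqueness is then immediate, and existence is left to the theory of infinite-dimensional variational inequalities (Browder, 1965; Hartman & Stampacchia, 1966). Their operator requires the data generator's gradient to be square integrable. For the squared loss this generally calls for second moments of the prior, whereas the original theorem assumes first moments.

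We avoid this operator. Once the data generator responds optimally, the hypothesis makes the learner's gradient alone strictly monotone on a subset of $\mathbb R^m$. Existence then takes one minimization and one chain of inequalities.

The ingredients have precedents. Großhans et al. and Guo et al. both eliminate the data generator in order to design algorithms. Squared positive parts were used to prove the minimax theorem by Brown & von Neumann (1950); see also Nikaidô (1959). The limit along segments that ends our proof is Minty's (1962), and the uniqueness step is Rosen's. Elementary existence proofs for finite-dimensional monotone variational inequalities are also known (Crouzeix, 2016). Our contribution is the reduction of the theorem to $\mathbb R^m$ and the complete short proof that results.

Section 2 fixes the cost functions, and Section 3 treats optimal responses. Section 4 proves the theorem. Section 5 specializes it to unrestricted responses, and Section 6 concludes.

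## 2. Players and Cost Functions

Fix a data matrix $\mathbf X\in\mathbb R^{n\times m}$, labels $\mathbf y\in\mathbb R^n$, and targets $\mathbf z\in\mathbb R^n$ of the data generator. The learner has nonnegative costs $\mathbf c_l\in\mathbb R^n$. The data generator has nonnegative costs $\mathbf c\in\mathbb R^n$, drawn from a prior $q$ with $\mathbb E[c_i]<\infty$. We write $\Lambda=\operatorname{diag}(\mathbf c_l)$ and $C=\operatorname{diag}(\mathbf c)$.

The *learner* picks $\mathbf w\in\mathcal W'\subset\mathbb R^m$. The *data generator* picks a strategy $\phi\in\Phi'$, which assigns a matrix $\phi(\mathbf c)\in\mathbb R^{n\times m}$ to each cost vector. Their expected costs are

$$
L(\mathbf w,\phi)=\|\mathbf w\|^2+\mathbb E\big[(\phi\mathbf w-\mathbf y)^{\mathsf T}\Lambda(\phi\mathbf w-\mathbf y)\big],
$$

$$
D(\mathbf w,\phi)=\|\phi-\mathbf X\|^2+\mathbb E\big[(\phi\mathbf w-\mathbf z)^{\mathsf T}C(\phi\mathbf w-\mathbf z)\big],
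$$

where $\|\phi\|^2=\mathbb E\|\phi(\mathbf c)\|_F^2$. As in the proof of Großhans et al., strategies are elements of the Hilbert space $L^2(q)$, and the expected costs are understood to be finite on $\mathcal W'\times\Phi'$ (see the remark at the end of Section 4).

The set $\mathcal W'$ is nonempty, convex, and compact. The set $\Phi'$ is nonempty, convex, and closed. This includes the compact sets $\Phi'$ of the original theorem, in either the norm or the weak topology.

Each cost is a convex quadratic in the player's own action. Half of the learner's gradient is

$$
\ell(\mathbf w,\phi)=\mathbf w+\mathbb E\big[\phi^{\mathsf T}\Lambda(\phi\mathbf w-\mathbf y)\big].
$$

For $\phi,\psi\in\Phi'$ and $\delta=\psi-\phi$, expanding the squares gives

$$
D(\mathbf w,\phi+t\delta)=D(\mathbf w,\phi)+2t\,d(\mathbf w,\phi;\delta)+t^2\Big(\|\delta\|^2+\mathbb E\big[(\delta\mathbf w)^{\mathsf T}C\delta\mathbf w\big]\Big), \tag{1}
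$$

where

$$
d(\mathbf w,\phi;\delta)=\langle\phi-\mathbf X,\delta\rangle+\mathbb E\big[(\phi\mathbf w-\mathbf z)^{\mathsf T}C\delta\mathbf w\big].
$$

All terms are finite, because $C^{1/2}(\phi\mathbf w-\mathbf z)$ and $C^{1/2}(\psi\mathbf w-\mathbf z)$ are square integrable, and hence so is their difference.

## 3. Bayesian Game and Optimal Responses

**Definition 1 (Bayesian Equilibrium).** *A pair $(\mathbf w,\phi)\in\mathcal W'\times\Phi'$ is a Bayesian equilibrium if $\mathbf w$ minimizes $L(\cdot,\phi)$ over $\mathcal W'$ and $\phi$ minimizes $D(\mathbf w,\cdot)$ over $\Phi'$.*

This definition makes sense for every $\Phi'$. If $\Phi'$ contains a response that is optimal for each $\mathbf c$ separately, that response also minimizes $D(\mathbf w,\cdot)$, so it is the strategy $\phi_{\mathbf w}$ of the next lemma. Section 5 returns to this pointwise form of the definition.

We use two textbook facts about Hilbert spaces (Brezis, 2011, Chapter 3). Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions are weakly lower semicontinuous.

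**Lemma 1 (Response of the Data Generator).** *For each $\mathbf w\in\mathcal W'$, the function $D(\mathbf w,\cdot)$ has a unique minimizer $\phi_{\mathbf w}$ in $\Phi'$. The map $\mathbf w\mapsto\phi_{\mathbf w}$ is norm continuous, and*

$$
d(\mathbf w,\phi_{\mathbf w};\psi-\phi_{\mathbf w})\ge0\qquad\text{for all }\psi\in\Phi'. \tag{2}
$$

*Proof.* Let $\mathbf w_k\to\mathbf w$ in $\mathcal W'$, and let $\phi_k\in\Phi'$ have bounded costs $D(\mathbf w_k,\phi_k)$. Then $\|\phi_k-\mathbf X\|$ is bounded. Along a subsequence, $\phi_k$ converges weakly to some $\psi\in\Phi'$, and so $\phi_k\mathbf w_k$ converges weakly to $\psi\mathbf w$. The two terms of $D$ are convex functions of $\phi$ and of $\phi\mathbf w$, respectively, and both are lower semicontinuous on $L^2(q)$ by Fatou's lemma. Along this subsequence, therefore,

$$
D(\mathbf w,\psi)\le\liminf_k D(\mathbf w_k,\phi_k).
$$

Applied to $\mathbf w_k=\mathbf w$ and a minimizing sequence, this yields a minimizer $\phi_{\mathbf w}$. Applied to $\phi_k=\phi_{\mathbf w_k}$, it shows that the optimal value $V(\mathbf w)=D(\mathbf w,\phi_{\mathbf w})$ is lower semicontinuous.

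In Equation 1 with $\phi=\phi_{\mathbf w}$, letting $t\downarrow0$ gives Inequality 2. Setting $t=1$ then gives $\|\psi-\phi_{\mathbf w}\|^2\le D(\mathbf w,\psi)-V(\mathbf w)$, so the minimizer is unique. The same bound at $\mathbf v\in\mathcal W'$, with $\psi=\phi_{\mathbf w}$, reads

$$
\|\phi_{\mathbf w}-\phi_{\mathbf v}\|^2\le D(\mathbf v,\phi_{\mathbf w})-V(\mathbf v).
$$

Here $D(\cdot,\phi_{\mathbf w})$ is a quadratic polynomial on the affine hull of $\mathcal W'$, so it tends to $V(\mathbf w)$ as $\mathbf v\to\mathbf w$. Since $V$ is lower semicontinuous, $\phi_{\mathbf v}\to\phi_{\mathbf w}$. □

The rest of the argument concerns the vector field $g(\mathbf w)=\ell(\mathbf w,\phi_{\mathbf w})\in\mathbb R^m$.

**Lemma 2 (Response of the Learner).** *The field $g$ is continuous on $\mathcal W'$. A pair $(\mathbf w,\phi)\in\mathcal W'\times\Phi'$ is a Bayesian equilibrium if and only if $\phi=\phi_{\mathbf w}$ and*

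$$
g(\mathbf w)^{\mathsf T}(\mathbf u-\mathbf w)\ge0\qquad\text{for all }\mathbf u\in\mathcal W'. \tag{3}
$$

*Proof.* By the Cauchy–Schwarz inequality, $\ell$ is continuous on $\mathbb R^m\times L^2(q)$, so $g$ is continuous by Lemma 1. Inequality 3 is the first-order condition for $\mathbf w$ to minimize the convex quadratic $L(\cdot,\phi_{\mathbf w})$ over $\mathcal W'$. □

## 4. Existence and Uniqueness of the Equilibrium

We can now prove Theorem 2 of Großhans et al. (2013). Inequality 4 below is their Inequality 5.

**Theorem 1 (Unique Equilibrium).** *Suppose that all distinct points $(\mathbf w,\phi),(\bar{\mathbf w},\bar\phi)\in\mathcal W'\times\Phi'$ satisfy*

$$
\begin{aligned}
\|\mathbf w-\bar{\mathbf w}\|^2+\|\phi-\bar\phi\|^2>{}&\mathbb E\big[(\bar\phi\bar{\mathbf w}-\mathbf y)^{\mathsf T}\Lambda\bar\phi(\mathbf w-\bar{\mathbf w})\big]-\mathbb E\big[(\phi\mathbf w-\mathbf y)^{\mathsf T}\Lambda\phi(\mathbf w-\bar{\mathbf w})\big]\\
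&+\mathbb E\big[(\bar\phi\bar{\mathbf w}-\mathbf z)^{\mathsf T}C(\phi-\bar\phi)\bar{\mathbf w}\big]-\mathbb E\big[(\phi\mathbf w-\mathbf z)^{\mathsf T}C(\phi-\bar\phi)\mathbf w\big].
\end{aligned}\tag{4}
$$

*Then the game has exactly one Bayesian equilibrium.*

*Proof.* By the definitions of $\ell$ and $d$, Inequality 4 says that

$$
\big(\ell(\mathbf w,\phi)-\ell(\bar{\mathbf w},\bar\phi)\big)^{\mathsf T}(\mathbf w-\bar{\mathbf w})>d(\mathbf w,\phi;\bar\phi-\phi)+d(\bar{\mathbf w},\bar\phi;\phi-\bar\phi).
$$

For $\phi=\phi_{\mathbf w}$ and $\bar\phi=\phi_{\bar{\mathbf w}}$, the right-hand side is nonnegative by Inequality 2. Hence

$$
\big(g(\mathbf w)-g(\bar{\mathbf w})\big)^{\mathsf T}(\mathbf w-\bar{\mathbf w})>0\qquad\text{whenever }\mathbf w\ne\bar{\mathbf w}. \tag{5}
$$

By Lemma 2, we have to show that Inequality 3 has exactly one solution $\mathbf w\in\mathcal W'$.

*Uniqueness.* Given two distinct solutions, insert each as $\mathbf u$ in the inequality of the other and add. The sum contradicts Inequality 5.

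*Existence.* Let $\mu$ be the uniform distribution on $\mathcal W'$ within its affine hull. Since $\mathcal W'$ is convex, its nonempty relatively open subsets have positive measure. The function

$$
H(\mathbf w)=\int\max\{0,\,g(\mathbf v)^{\mathsf T}(\mathbf w-\mathbf v)\}^2\,\mathrm d\mu(\mathbf v)
$$

can be differentiated under the integral, because the integrand and its gradient in $\mathbf w$ are jointly continuous and $\mathcal W'$ is compact. Let $\mathbf w$ minimize $H$ over $\mathcal W'$, and put $\rho(\mathbf v)=\max\{0,g(\mathbf v)^{\mathsf T}(\mathbf w-\mathbf v)\}$.

Suppose that the continuous function $\rho$ is not identically zero. Its center of mass $\mathbf b=\int\rho(\mathbf v)\mathbf v\,\mathrm d\mu\big/\int\rho\,\mathrm d\mu$ lies in $\mathcal W'$. Minimality of $\mathbf w$ thus gives

$$
0\le\tfrac12\nabla H(\mathbf w)^{\mathsf T}(\mathbf b-\mathbf w)=\int\rho(\mathbf v)\,g(\mathbf v)^{\mathsf T}(\mathbf b-\mathbf w)\,\mathrm d\mu .
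$$

Using this, then Inequality 5, and then the definition of $\mathbf b$, we reach a contradiction:

$$
\begin{aligned}
0<\int\rho^2\,\mathrm d\mu
&=\int\rho(\mathbf v)\,g(\mathbf v)^{\mathsf T}(\mathbf w-\mathbf v)\,\mathrm d\mu\\
&\le\int\rho(\mathbf v)\,g(\mathbf v)^{\mathsf T}(\mathbf b-\mathbf v)\,\mathrm d\mu
\;\le\; g(\mathbf b)^{\mathsf T}\!\int\rho(\mathbf v)(\mathbf b-\mathbf v)\,\mathrm d\mu=0 .
\end{aligned}
$$

So $\rho$ vanishes, which means that $g(\mathbf v)^{\mathsf T}(\mathbf v-\mathbf w)\ge0$ for all $\mathbf v\in\mathcal W'$. For $\mathbf u\in\mathcal W'$, take $\mathbf v=\mathbf w+t(\mathbf u-\mathbf w)$, divide by $t$, and let $t\downarrow0$. This yields Inequality 3. □

The proof also identifies the learner's equilibrium model as the only minimizer of the convex function $H$ over $\mathcal W'$.

*Remark.* Finiteness of $D$ is already implicit in Inequality 4 as soon as $\Phi'$ contains one bounded strategy $\bar\phi$, such as the one that leaves $\mathbf X$ unchanged. The costs of $\bar\phi$ are finite because $\mathbb E[c_i]<\infty$. For $\bar{\mathbf w}=\mathbf w$, the last two integrands in Inequality 4 add up to the difference between the data generator's prediction costs under $\phi$ and under $\bar\phi$. Their integrability therefore makes $D(\mathbf w,\phi)$ finite.

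## 5. Equilibria with Unrestricted Responses

Großhans et al. phrase their definition pointwise: for every $\mathbf c$, the matrix $\phi(\mathbf c)$ has to be optimal among all matrices. Its $i$-th row must then minimize the strictly convex function $c_i(\bar{\mathbf x}^{\mathsf T}\mathbf w-z_i)^2+\|\bar{\mathbf x}-\mathbf x_i\|^2$. Setting the gradient to zero gives

$$
\phi^*[\mathbf w](\mathbf c)_i=\mathbf x_i-\frac{c_i(\mathbf x_i^{\mathsf T}\mathbf w-z_i)}{1+c_i\|\mathbf w\|^2}\,\mathbf w. \tag{6}
$$

This definition presupposes that $\Phi'$ contains these responses. Otherwise, even a game with one action per player could lack an equilibrium. The next corollary gives the theorem in this form, with the strategy determined at every $\mathbf c$. It needs neither weak convergence nor any assumption that $\Phi'$ is closed, convex, or of finite cost.

**Corollary 1 (Pointwise Equilibrium).** *Let Inequality 4 hold for the points $(\mathbf w,\phi^*[\mathbf w])$ and $(\bar{\mathbf w},\phi^*[\bar{\mathbf w}])$ whenever $\mathbf w\ne\bar{\mathbf w}$ lie in $\mathcal W'$. Then exactly one $\mathbf w\in\mathcal W'$ minimizes $L(\cdot,\phi^*[\mathbf w])$ over $\mathcal W'$. If $\mathcal W'$ contains the ball $B=\{\mathbf u:\|\mathbf u\|^2\le\mathbf y^{\mathsf T}\Lambda\mathbf y\}$, then $(\mathbf w,\phi^*[\mathbf w])$ is also the unique equilibrium of the game in which neither player is restricted.*

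*Proof.* Put $\phi_{\mathbf w}=\phi^*[\mathbf w]$. Each of these strategies is bounded in $\mathbf c$, so all expectations that involve them are finite. The subtracted term in Equation 6 is continuous in $\mathbf w$ and has squared norm at most $c_i(\mathbf x_i^{\mathsf T}\mathbf w-z_i)^2/4$. Since $\mathbb E[c_i]<\infty$, dominated convergence makes $\mathbf w\mapsto\phi_{\mathbf w}$ continuous in $L^2(q)$. Moreover, $d(\mathbf w,\phi_{\mathbf w};\phi_{\bar{\mathbf w}}-\phi_{\mathbf w})=0$, because the gradient vanishes for every $\mathbf c$. These two properties replace Lemma 1 in the proofs of Lemma 2 and Theorem 1, which gives the first claim.

For any $\phi\in L^2(q)$, the unique minimizer $\mathbf u$ of $L(\cdot,\phi)$ over $\mathbb R^m$ satisfies $\|\mathbf u\|^2\le L(\mathbf u,\phi)\le L(\mathbf 0,\phi)=\mathbf y^{\mathsf T}\Lambda\mathbf y$. Minimizing over $\mathcal W'\supset B$ is therefore the same as minimizing over $\mathbb R^m$, which gives the second claim. □

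Großhans et al. also show that the unrestricted game has an equilibrium when Inequality 4 is not assumed (their Theorem 1). We did not use that result. It follows from the continuity just established and Brouwer's theorem in $\mathbb R^m$, because the learner's response to $\phi=\phi^*[\mathbf w]$, namely $(\mathbf I_m+\mathbb E[\phi^{\mathsf T}\Lambda\phi])^{-1}\mathbb E[\phi]^{\mathsf T}\Lambda\mathbf y$, defines a continuous map of $B$ into itself.

## 6. Conclusion

Earlier proofs treat both players jointly in a function space and rely on general theorems about fixed points, games, or variational inequalities in that space. Here the data generator enters only through the continuity and the first-order condition of its optimal response. The equilibrium is then obtained by minimizing one convex function of $m$ variables and comparing the minimizer with a center of mass. The proof requires only first moments of the prior, does not need $\Phi'$ to be compact, and uses Inequality 4 only at optimal responses.
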